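# The Sufficient Matrices on Which Lemke's Algorithm Takes Two Pivots for Each Self-Dual Iteration

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Lustig proved that Lemke's algorithm takes $2\ell+1$ pivots on a non-degenerate linear program that Dantzig's self-dual algorithm solves in $\ell$ iterations. We find all sufficient matrices for which this pairing of pivots holds for every non-degenerate right-hand side. They are built by direct sums and 2-sums from two kinds of pieces. The first kind are positively scaled skew-symmetric matrices. The second come from "twin programs," in which the primal and the dual use two matrices whose corresponding minors agree in sign. Twin programs include deterministic discounted games with a common discount factor, and the simplex method can cycle on a twin program without degeneracy. The same proof classifies, over every field, the matrices whose principal submatrices all have even rank.

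## 1. Introduction

Lemke's (1965) algorithm treats the linear complementarity problem

$$w=q+Mz,\qquad w^Tz=0,\qquad w,z\ge 0. \tag{1.1}$$

Consider the special case

$$\begin{pmatrix}u\\ v\end{pmatrix}=\begin{pmatrix}-b\\ c\end{pmatrix}+M(A,B)\begin{pmatrix}y\\ x\end{pmatrix},\qquad M(A,B)=\begin{pmatrix}0&A\\ -B^T&0\end{pmatrix}. \tag{1.2}$$

When $B=A$, this is the linear program of minimizing $c^Tx$ subject to $Ax\ge b$, $x\ge0$. For that case Lustig (1987) proved that $2t$ pivots of Lemke's algorithm lead to the same point as $t$ iterations of Dantzig's (1963) self-dual parametric algorithm. He noted that Lemke's algorithm therefore takes $2\ell+1$ pivots when Dantzig's takes $\ell$.

We ask for the converse. *If Lemke's algorithm always takes an odd number of pivots, how close must the problem be to a linear program?* Some hypothesis is needed, since on a matrix such as $-I$ the algorithm never pivots to a solution. We assume that $M$ is sufficient, which covers positive semi-definite matrices and matrices with positive principal minors.

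One might guess that $M$ must be skew-symmetric up to scaling. However, Lemke's tableau for a linear program holds two copies of $A$, and the copies need not be equal. Call $A$ and $B$ *twins* if each minor of $A$ has the same sign ($+$, $-$ or $0$) as the corresponding minor of $B$. In that case call (1.2) a *twin program*. If $A$ has no zero minor, then every $B$ near $A$ is a twin of $A$.

We prove that Lustig's theorem holds for twin programs and that these supply the only new building block. For a sufficient matrix, an odd pivot count on all solvable non-degenerate problems already forces the whole two-for-one correspondence. This happens exactly when the matrix is assembled, by direct sums and rank-one gluings, from twin matrices and positively scaled skew-symmetric matrices.

Principal pivoting with blocks of order one and two is classical (Cottle 1972, 1990). Our problem is to describe the matrices for which blocks of order one never occur. The closest earlier result is by Brijder (2018). He showed that a matrix with entries $0,\pm1$ has only even-rank principal submatrices if and only if it is skew-symmetric up to signs of rows and columns. He also gave a $4\times4$ example showing that scalings of skew-symmetric matrices do not suffice for general entries. Theorem 1 below gives the classification for arbitrary entries over any field.

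Our method of factoring the entries of an adjugate comes from work on matrices with equal principal minors (Hartfiel and Loewy 1984; Loewy 1986; Al Ahmadieh 2023). Outside characteristic two, Lemma 3.5 for orders at least four can also be deduced by applying Loewy's theorem to $M$ and $-M$. We give a direct proof for all fields. Chatterjee, Ghosh, Gurjar and Raj (2024) use the same splitting into two principal submatrices as our Lemma 3.4. The idea that duality depends only on signs belongs to oriented matroid programming (Bland 1977). Pairs of realizations of one oriented matroid also appear in Müller and Regensburger (2012).

The algorithms are described in Section 2 and the characterization is proved in Section 3. Section 4 gives twin programs that go beyond linear programming.

## 2. Algorithm Descriptions

Let the rows and columns of $M$ be indexed by a set $V$ of size $N$. We write $M[X,Y]$ for a submatrix and $M[X]$ for $M[X,X]$.

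If $M[S]$ is nonsingular, the equations $w=Mz$ can be rewritten with $w_i$ and $z_i$ exchanged for all $i\in S$. The new matrix is the *principal transform* $M*S$. We have $(M*S)*U=M*(S\triangle U)$ whenever the left side is defined. Also

$$\operatorname{nullity}\,(M*S)[U]=\operatorname{nullity}\,M[S\triangle U]. \tag{2.1}$$

Indeed, both sides equal the dimension of the space of solutions of $w=Mz$ in which $w$ vanishes on $S\triangle U$ and $z$ vanishes elsewhere.

Fix a covering vector $p>0$. Both algorithms work with

$$w=q+\theta p+Mz,\qquad w,z,\theta\ge0. \tag{2.2}$$

We call $q$ *non-degenerate* if every solution of (2.2) has at least $N$ positive coordinates. This holds for all $q$ outside finitely many hyperplanes. We always assume $q\not\ge0$, since otherwise no pivot is needed.

**Lemke's algorithm** starts with $z=0$ and lowers $\theta$ from $+\infty$ until some $w_r$ blocks. The first pivot makes $\theta$ basic in place of $w_r$. Each later pivot brings in the complement of the variable that has just left. The algorithm stops with a solution when $\theta$ leaves, or on a ray when nothing blocks.

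**The self-dual algorithm** keeps a complementary tableau

$$w'=q'+\theta p'+M'z', \tag{2.3}$$

where $M'$ is a principal transform of $M$. It starts from (2.2) with $\theta=+\infty$ and repeats three steps.

1. With $z'=0$, lower $\theta$ until some $w'_r$ blocks. Stop if $\theta$ reaches $0$ first.
2. With $\theta$ fixed, raise $z'_r$ until some $w'_s$ blocks. Stop if nothing blocks.
3. Pivot on the block $M'[\{r,s\}]$.

We say that it *breaks down* if $M'_{rr}\ne0$ in step 2 or if the block in step 3 is singular. For $M=M(A,A)$ this is Dantzig's algorithm. Step 2 is then a dual or primal ratio test, and step 3 consists of a simplex pivot and the implicit pivot in the dual tableau.

A real matrix is *column sufficient* if $z_i(Mz)_i\le0$ for all $i$ implies $z_i(Mz)_i=0$ for all $i$. It is *sufficient* if both it and its transpose are column sufficient. We use two known facts.

**(F1)** If $M$ is sufficient, the solution set of (1.1) is convex. If that set is nonempty and $q$ is non-degenerate, Lemke's algorithm finds a solution (Cottle, Pang and Venkateswaran 1989; Cottle, Pang and Stone 1992, Sections 3.5 and 4.4).

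**(F2)** A matrix is sufficient if and only if, in each of its principal transforms, every principal submatrix of order at most two is sufficient (Cottle and Guu 1992).

## 3. Proof of the Characterization

To treat signs and ranks together, let $\mathbb F$ be any field and let $\Gamma$ be a subgroup of its multiplicative group $\mathbb F^*$. Write $\alpha\sim\beta$ if $\beta=\gamma\alpha$ for some $\gamma\in\Gamma$. Skew-symmetric matrices are understood to have zero diagonal, also in characteristic two.

Call $M$ *$\Gamma$-skew* if it has zero diagonal and $M_{ij}\sim-M_{ji}$ for all $i,j$. The *graph* of such a matrix joins $i$ and $j$ when $M_{ij}\neq0$. Define

$$\mathcal S(\Gamma)=\{M:\ \text{every principal transform of } M \text{ is } \Gamma\text{-skew}\}.$$

This class is closed under principal transforms, principal submatrices and direct sums. It is also closed under multiplying row $e$ by $\lambda$ and column $e$ by $\mu$, provided $\lambda\sim\mu\ne0$. This is because in any transform the operation multiplies row and column $e$ by $\lambda,\mu$ or by $1/\mu,1/\lambda$.

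The first lemma identifies the two cases of interest.

**Lemma 3.1.**

*(a) Suppose that $M$, and every matrix obtained from it by successive principal pivots of order two, is $\Gamma$-skew. Then $M\in\mathcal S(\Gamma)$, and every principal submatrix of $M$ has even rank.*

*(b) $\mathcal S(\mathbb F^*)$ consists of the matrices whose principal submatrices all have even rank.*

*(c) $\mathcal S(\mathbb R_{>0})$ consists of the sufficient matrices whose principal minors of odd order all vanish.*

**Proof.** (a) Let $U\subseteq V$. If $M[U]\neq0$, choose $r,s\in U$ with $M_{rs}\ne0$. The block $M[\{r,s\}]$ is nonsingular. Pivot on it and remove $r,s$ from $U$. By (2.1), the nullity of the submatrix under consideration is unchanged.

Repeat until the submatrix on the remaining set $U'$ is zero. Then $M[U]$ has rank $|U|-|U'|$, which is even. If $M[U]$ is nonsingular, then $U'=\emptyset$. In that case $M*U$ has been reached by pivots of order two, so it is $\Gamma$-skew.

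(b) One inclusion follows from (a). Conversely, suppose all principal submatrices of $M$ have even rank. If $M[S]$ is nonsingular, then $|S|$ is even, so by (2.1) all principal submatrices of $M*S$ have even rank. Those of order one and two show that $M*S$ is $\mathbb F^*$-skew.

(c) By the definition, a $2\times2$ matrix with zero diagonal is sufficient exactly when it is $\mathbb R_{>0}$-skew. Hence a member of $\mathcal S(\mathbb R_{>0})$ is sufficient by (F2), and its odd principal minors vanish by (a). Conversely, if the odd principal minors vanish, then (2.1) with $|U|=1$ shows that every transform has zero diagonal. If $M$ is also sufficient, every transform is $\mathbb R_{>0}$-skew by (F2). ∎

We next describe the building blocks. Call $A$ and $B$ *$\Gamma$-twins* if $\det A[I,J]\sim\det B[I,J]$ whenever $|I|=|J|$.

**Lemma 3.2.**

*(a) If $K$ is skew-symmetric and $D$ is diagonal with diagonal entries in $\Gamma$, then $DK\in\mathcal S(\Gamma)$.*

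*(b) $M(A,B)\in\mathcal S(\Gamma)$ if and only if $A$ and $B$ are $\Gamma$-twins.*

**Proof.** (a) Skew-symmetry means that $z^Tw=0$ whenever $w=Kz$, so it is preserved by principal transforms. The matrix $(DK)*S$ arises from $K*S$ by multiplying rows and columns by elements of $\Gamma$. It is therefore $\Gamma$-skew.

(b) Let $I$ be a set of rows and $J$ a set of columns of $A$. The principal submatrix of $M(A,B)$ on $I\cup J$ is nonsingular exactly when $A[I,J]$ and $B[I,J]$ are both square and nonsingular. After reordering, the transform is then $M(A',B')$, where $A'$ and $B'$ result from the ordinary block pivots on $A[I,J]$ and $B[I,J]$.

By Cramer's rule, corresponding entries of $A'$ and $B'$ have the form

$$\pm\frac{\det A[I',J']}{\det A[I,J]}\qquad\text{and}\qquad\pm\frac{\det B[I',J']}{\det B[I,J]}, \tag{3.1}$$

with the same sign and the same $I',J'$. Thus twins give a member of $\mathcal S(\Gamma)$.

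For the converse, we show $\det A[I',J']\sim\det B[I',J']$ by induction on the order, empty minors being $1$. If both minors vanish there is nothing to prove. Otherwise one of the two submatrices has a nonzero cofactor, with rows $I=I'\setminus\{i\}$ and columns $J=J'\setminus\{j\}$. By induction $\det A[I,J]\sim\det B[I,J]$, so both are nonzero. The $(i,j)$ entries of $A'$ and $B'$ are then the quotients (3.1). They are related by $\sim$ because $M(A',B')$ is $\Gamma$-skew. ∎

We now define the gluing. Let $M^1$ and $M^2$ have zero diagonals and be indexed by $X\cup\{e\}$ and $Y\cup\{e\}$, where $X$, $Y$ and $\{e\}$ are disjoint. Their *2-sum* is the matrix $M$ on $X\cup Y$ with $M[X]=M^1[X]$, $M[Y]=M^2[Y]$ and

$$M_{ij}=M^1_{ie}M^2_{ej},\qquad M_{ji}=-M^2_{je}M^1_{ei}\qquad(i\in X,\ j\in Y). \tag{3.2}$$

Equivalently, $w=Mz$ is obtained from the systems $w^1=M^1z^1$ and $w^2=M^2z^2$ by imposing

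$$z^1_e=w^2_e,\qquad z^2_e=-w^1_e \tag{3.3}$$

and eliminating these four variables.

**Lemma 3.3.** *The class $\mathcal S(\Gamma)$ is closed under 2-sums.*

**Proof.** By (3.2), a 2-sum of $\Gamma$-skew matrices is $\Gamma$-skew. By Lemma 3.1(a), it suffices to show that a pivot of order two turns a 2-sum of members of $\mathcal S(\Gamma)$ into another such 2-sum.

A pivot inside $X$ or inside $Y$ can be carried out in $M^1$ or $M^2$ without affecting (3.3).

A pivot on $\{i,j\}$ with $i\in X$ and $j\in Y$ requires $M^1_{ie}M^2_{ej}\neq0$. Pivot $M^1$ on $\{i,e\}$ and $M^2$ on $\{e,j\}$. In the new variables, (3.3) reads $w^1_e=z^2_e$ and $w^2_e=-z^1_e$. Negating row and column $e$ of the second matrix restores the form (3.3) and keeps that matrix in $\mathcal S(\Gamma)$. ∎

A *split* of $M$ is a partition $V=X\cup Y$ with $|X|,|Y|\ge2$ and $\operatorname{rank}M[X,Y]\le1$.

**Lemma 3.4.** *If $M\in\mathcal S(\Gamma)$ has a connected graph and a split, then it is a 2-sum of two smaller members of $\mathcal S(\Gamma)$.*

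**Proof.** By connectivity, $M[X,Y]$ has rank one and $M[Y,X]\neq0$. We first show that $M[Y,X]$ also has rank one. Take distinct indices $1,2\in X$ and $3,4\in Y$. We know that $M_{13}M_{24}=M_{14}M_{23}$, and we need

$$M_{31}M_{42}=M_{41}M_{32}. \tag{3.4}$$

If the known products are zero, so are those in (3.4). Suppose they are nonzero, and put $\rho_{ij}=-M_{ij}/M_{ji}$ on the edges of the graph.

If $M_{12}\ne0$, the equation $\det M[\{1,2,k\}]=0$ gives $\rho_{1k}=\rho_{12}\rho_{2k}$ for $k=3,4$. Hence $\rho_{13}\rho_{24}=\rho_{14}\rho_{23}$, which yields (3.4). The case $M_{34}\neq0$ is symmetric. If $M_{12}=M_{34}=0$, then

$$\operatorname{rank}M[\{1,2,3,4\}]=1+\operatorname{rank}M[\{3,4\},\{1,2\}].$$

The left side is even, so (3.4) holds again.

Now choose $r\in X$ and $s\in Y$ with $M_{rs}\ne0$. Let $M^1=M[X\cup\{s\}]$, with $s$ renamed $e$. Let $M^2$ be $M[Y\cup\{r\}]$, with $r$ renamed $e$, row $e$ divided by $M_{rs}$, and column $e$ divided by $-M_{sr}$. Since $M_{rs}\sim-M_{sr}$, both matrices lie in $\mathcal S(\Gamma)$. The two rank conditions give

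$$M_{ij}=\frac{M_{is}M_{rj}}{M_{rs}},\qquad M_{ji}=\frac{M_{jr}M_{si}}{M_{sr}}\qquad(i\in X,\ j\in Y),$$

which is (3.2). ∎

It remains to treat matrices without a split. A square matrix $Q$ is *irreducible* if $Q[Y,X]\neq0$ for every partition of its index set into nonempty sets $X$ and $Y$. Let $\Delta$ be a diagonal matrix of independent indeterminates $t_i$. We use the following fact, valid over any field.

**(F3)** If $Q$ is irreducible, then $\operatorname{adj}(Q+\Delta)$ has no zero entry, and $\det(Q+\Delta)$ is an irreducible polynomial (Hartfiel and Loewy 1984; Al Ahmadieh 2023, Lemmas 4.2 and 5.1).

**Lemma 3.5.** *Suppose $M\in\mathcal S(\Gamma)$ has a connected graph and no split. Then the graph is bipartite, or $M=DK$ as in Lemma 3.2(a).*

**Proof.** We may assume $N\ge3$. Put

$$\varphi=\det(\Delta+M),\qquad G=\operatorname{adj}(\Delta+M),\qquad H=\operatorname{adj}(\Delta-M^T).$$

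By (F3), $\varphi$ is irreducible and every $G_{ij}$ is nonzero. All these polynomials have degree at most one in each variable, and $G_{ij}$ and $H_{ij}$ involve neither $t_i$ nor $t_j$. For $i\neq j$, write $W=V\setminus\{i,j\}$. Then

$$\prod_{k\in W}t_k\ \text{ has coefficient } -M_{ij}\text{ in }G_{ij}\ \text{ and coefficient } M_{ji}\text{ in }H_{ij}. \tag{3.5}$$

Call a polynomial *pure* if the degrees of its monomials all have the same parity. The odd principal minors of $M$ vanish, so each $\det(\Delta+M)[U]$ is pure with the parity of $|U|$. We also have

$$H_{ij}(t)=(-1)^{N-1}G_{ji}(-t),\qquad H_{ii}=G_{ii},\qquad\det(\Delta-M^T)=\varphi. \tag{3.6}$$

*Step 1: for $i\ne j$, $G_{ij}$ is not a product of two nonconstant polynomials.*

Suppose $G_{ij}=gh$ with both factors nonconstant. They involve disjoint sets of variables. So there is a partition $W=W_1\cup W_2$ into nonempty sets such that $g$ uses only variables from $W_1$ and $h$ only variables from $W_2$.

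Adjoin new indeterminates $\tau_k$ to $\mathbb F$ and set

$$C=(M+\operatorname{diag}\tau)[W\cup\{i\},\,W\cup\{j\}].$$

Since $\det C=\pm G_{ij}(\tau)\ne0$, we can define $Q=C^{-1}[W,W]$. Then

$$g(\tau+t)\,h(\tau+t)=\pm\det C\cdot\det(I+Q\,\Delta[W]).$$

Replace each $t_k$ by $1/t_k$ and multiply by $\prod_{k\in W}t_k$. This factors $\det(Q+\Delta[W])$ into two polynomials, of degrees $|W_1|$ and $|W_2|$ because $g(\tau)h(\tau)\ne0$. By (F3), $Q[Y,X]=0$ for some partition of $W$ into nonempty sets $X$ and $Y$.

The columns of $C^{-1}$ indexed by $X$ are therefore supported on $X\cup\{j\}$. They give $|X|$ independent vectors in the kernel of

$$C[Y\cup\{i\},\,X\cup\{j\}]=M[Y\cup\{i\},\,X\cup\{j\}].$$

This matrix thus has rank at most one, so $M$ has a split, a contradiction.

*Step 2: if $G_{ij}$ is not pure, then neither is $G_{ji}$, and $H_{ij}=c_{ij}G_{ij}$ for some $c_{ij}\in\mathbb F^*$.*

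Write $G_{ij}=E+O$ and $G_{ji}=E'+O'$, separating the terms of even and odd degree. By assumption $E,O\neq0$. Jacobi's identity

$$G_{ij}G_{ji}=G_{ii}G_{jj}-\varphi\det(\Delta+M)[W]$$

shows that $G_{ij}G_{ji}$ has only terms of even degree. Hence $EO'+OE'=0$, and so

$$E\,G_{ji}=E'\,(E-O).$$

The polynomial $E-O=G_{ij}(-t)$ is irreducible by Step 1. It does not divide $E$, for otherwise a comparison of degrees would make $E$ a constant multiple of $E-O$. Hence it divides $G_{ji}$. By Step 1 again, $G_{ji}(t)$ is a nonzero constant multiple of $G_{ij}(-t)$. Both claims now follow, the second by (3.6).

*Step 3: the relation "$G_{ij}$ is pure" is an equivalence relation on $V$.*

It is reflexive, and it is symmetric by Step 2. For transitivity we work in the ring $\mathbb F[t]/(\varphi)$. This ring is an integral domain, and it is graded by parity because $\varphi$ is pure. Since $\varphi$ involves every variable, a nonzero polynomial that omits a variable stays nonzero in this ring.

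Every $2\times2$ minor of an adjugate is divisible by the determinant. Hence, for all $i,j,k$,

$$G_{ik}G_{kj}\equiv G_{ij}G_{kk},\qquad H_{ik}H_{kj}\equiv H_{ij}G_{kk}\pmod\varphi. \tag{3.7}$$

When $G_{ij}$ is pure, write its parity as $N-1+\pi_{ij}$, with $\pi_{ij}\in\mathbb Z/2$. Note that $\pi_{kk}=0$. Suppose $G_{ik}$ and $G_{kj}$ are pure, and let $R$ be the part of $G_{ij}$ whose parity differs from $N-1+\pi_{ik}+\pi_{kj}$. By (3.7), $RG_{kk}\equiv0$, so $R=0$. Thus $G_{ij}$ is pure and $\pi_{ij}=\pi_{ik}+\pi_{kj}$.

*Step 4: conclusion.* Fix an index $1\in V$.

Suppose there is only one equivalence class. By (3.5), $\pi_{ij}=1$ on every edge of the graph. So $i\mapsto\pi_{1i}$ is a proper 2-coloring, and the graph is bipartite.

Suppose there are at least two classes. Step 2 gives $H_{ij}=c_{ij}G_{ij}$ when $i$ and $j$ lie in different classes. If they lie in the same class, choose $k$ outside it. By (3.7),

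$$(H_{ij}-c_{ik}c_{kj}G_{ij})\,G_{kk}\equiv0.$$

The first factor omits $t_i$, so it is zero. Hence for all $i,j$ we have $H_{ij}=c_{ij}G_{ij}$ with $c_{ij}\in\mathbb F^*$. Now (3.7) gives $c_{ij}=c_{ik}c_{kj}$ for all $i,j,k$.

Put $d_i=c_{1i}$, so that $c_{ij}=d_j/d_i$. By (3.5), $M_{ji}/d_j=-M_{ij}/d_i$. Thus $D^{-1}M$ is skew-symmetric for $D=\operatorname{diag}(d_i)$. Finally, $d_1=1$, and $d_i\sim d_j$ on every edge because $M$ is $\Gamma$-skew. By connectivity every $d_i$ lies in $\Gamma$. ∎

We can now assemble the classification. Matrices are taken up to a simultaneous reordering of rows and columns.

**Theorem 1.** *Over any field, $\mathcal S(\Gamma)$ consists exactly of the matrices obtained by direct sums and 2-sums from*

*(i) matrices $DK$, with $K$ skew-symmetric and $D$ diagonal with diagonal entries in $\Gamma$;*

*(ii) matrices $M(A,B)$, with $A$ and $B$ $\Gamma$-twins.*

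*In particular, all principal submatrices of $M$ have even rank if and only if $M$ is obtained in this way from nonzero row scalings of skew-symmetric matrices and from matrices $M(A,B)$ in which $A$ and $B$ have the same vanishing minors.*

**Proof.** All these matrices lie in $\mathcal S(\Gamma)$ by Lemmas 3.2 and 3.3. For the converse, use induction on $N$. If the graph of $M$ is disconnected, then $M$ is a direct sum of smaller members of the class. If the graph is connected and $M$ has a split, apply Lemma 3.4. Otherwise Lemma 3.5 shows that $M$ is of type (i) or has a bipartite graph. In the latter case $M=M(A,B)$ for some $A$ and $B$, which are $\Gamma$-twins by Lemma 3.2(b).

The last assertion is the case $\Gamma=\mathbb F^*$, by Lemma 3.1(b). ∎

We return to the real field and the two algorithms. The next lemma extends Lustig's theorem. Its proof uses only the signs in the tableau.

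**Lemma 3.6.** *Let $M\in\mathcal S(\mathbb R_{>0})$ and let $q$ be non-degenerate. Then the self-dual algorithm does not break down. It stops after some number $\ell$ of complete iterations, either with a solution or with a row showing that (1.1) is infeasible. For $1\le t\le\ell$, its point after $t$ iterations is Lemke's point after $2t$ pivots. Lemke's algorithm makes $2\ell+1$ pivots in all.*

**Proof.** Let (2.3) be the tableau after $t$ iterations. We show by induction that Lemke's pivot $2t+1$ is found by moving along the line $z'=0$ with $\theta$ decreasing. This is true for $t=0$.

Assume it for $t$. Then pivot $2t+1$ performs step 1. If $\theta$ reaches zero, both algorithms stop with the same solution. Otherwise some $w'_r$ with $p'_r>0$ leaves, and Lemke's algorithm raises $z'_r$ while keeping

$$0=q'_r+\theta p'_r+M'_{rr}z'_r.$$

Since $M'_{rr}=0$, the value of $\theta$ stays fixed. Lemke's ratio test is therefore that of step 2.

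If nothing blocks, Lemke's algorithm ends on a ray. Column $r$ of $M'$ is then nonnegative, so row $r$ is nonpositive. Since $q'_r=-\theta p'_r<0$, row $r$ shows that (1.1) is infeasible.

Otherwise pivot $2t+2$ removes some $w'_s$ with $M'_{sr}<0$, and the two algorithms are at the same point. We have $M'_{rs}>0$, so the block in step 3 is nonsingular.

Lemke's algorithm next raises $z'_s$. It holds at zero the variables $w'_r$, $w'_s$, and $z'_k$ for $k\ne r,s$. These are exactly the nonbasic variables of the new self-dual tableau. Along this line,

$$0=q'_r+\theta p'_r+M'_{rs}z'_s,$$

so $\theta$ decreases. This completes the induction. The process is finite because Lemke's algorithm is finite under non-degeneracy. ∎

**Lemma 3.7.** *Let $M$ be sufficient. Suppose that Lemke's algorithm makes an odd number of pivots for every non-degenerate $q$ on which it finds a solution. Then all principal minors of $M$ of odd order vanish.*

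**Proof.** Let $M[S]$ be nonsingular, with $S\neq\emptyset$. The vectors $q$ for which the basis $(z_S,w_{V\setminus S})$ gives strictly positive basic variables in (1.1) form a nonempty open set. Choose a non-degenerate $q$ in this set. The basic solution is an isolated solution of (1.1), so by (F1) it is the only solution. In particular $q\not\ge0$, and Lemke's algorithm ends at this basis.

After each pivot, record the set of indices $i$ for which $z_i$ is basic or has just left the basis. The set is empty after the first pivot. Each later pivot adds or removes exactly one index, namely that of the entering variable. After the last pivot the set is $S$. Hence the number of pivots has the parity of $|S|+1$, and $|S|$ is even. ∎

Together these results answer the question of Section 1.

**Theorem 2.** *Let $M$ be sufficient and fix any covering vector $p>0$. The following are equivalent, where $q$ ranges over the non-degenerate vectors with $q\not\ge0$.*

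*(a) Whenever Lemke's algorithm finds a solution, it makes an odd number of pivots.*

*(b) The self-dual algorithm never breaks down. If it completes $\ell$ iterations, then Lemke's algorithm makes $2\ell+1$ pivots, and the points after $t$ iterations and after $2t$ pivots agree for $1\le t\le\ell$.*

*(c) Every principal minor of $M$ of odd order is zero.*

*(d) $M$ is obtained by direct sums and 2-sums from positive row scalings of skew-symmetric matrices and from matrices $M(A,B)$ in which corresponding minors of $A$ and $B$ have the same sign.*

*Moreover, every matrix of the form described in (d) is sufficient.*

**Proof.** Clearly (b) implies (a), and (a) implies (c) by Lemma 3.7. By Lemma 3.1(c), condition (c) says that $M\in\mathcal S(\mathbb R_{>0})$. This implies (b) by Lemma 3.6 and is equivalent to (d) by Theorem 1. The last assertion follows from Theorem 1 and Lemma 3.1(c). ∎

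The 2-sums cannot be omitted. Take

$$A=\begin{pmatrix}1&1\\1&2\end{pmatrix},\qquad B=\begin{pmatrix}1&1\\1&3\end{pmatrix}.$$

These are twins, but neither is a row and column scaling of the other, so $M(A,B)$ is not of the form $DK$. Form its 2-sum with a $3\times3$ skew-symmetric matrix whose graph is a triangle. The result has a connected graph containing a triangle, and it has a rescaled copy of $M(A,B)$ as a principal submatrix. It is therefore of neither basic type.

## 4. Examples

In a twin program, the values of the primal basic variables are computed from $(A,b)$ and the reduced costs from $(B,c)$. The primal simplex method still makes sense. It brings in a variable with negative reduced cost and performs the usual ratio test. However, there need not be any objective function that it improves.

### A twin program on a cube

Let $n\ge3$ be odd and read indices modulo $n$. Consider

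$$u_j=1-x_j-\tfrac12x_{j-1},\qquad v_j=-1+y_j+2y_{j+1}\qquad(j=1,\dots,n). \tag{4.1}$$

Here $A=-(I+\frac12P)^T$ and $B=-(I+2P)^T$, where $P$ is the cyclic shift matrix.

The nonzero entries of $I+\gamma P$ form a single cycle in the bipartite graph of rows and columns. A proper square submatrix therefore has at most one nonzero term in its determinant, which is $0$ or $\pm\gamma^k$. The full determinant is $1+\gamma^n$. Hence $A$ and $B$ are twins.

Every primal feasible point satisfies $x_j\le1$ and $x_j+u_j\ge\frac12$. So each feasible basis is non-degenerate and contains exactly one of $x_j,u_j$ for every $j$. When one member of a pair enters, the other leaves. The feasible bases are thus the vertices of an $n$-cube, labeled by the sets $S=\{j: x_j\text{ is basic}\}$.

The reduced costs at $S$ are the values of the basic variables, at the basis $S$, of the complementarity problem with matrix $I+2P$ and right-hand side $(-1,\dots,-1)$. Morris (2002) studied the method that pivots in this problem on a uniformly chosen negative basic variable. He proved that from a suitable starting basis it takes at least $((n-1)/2)!$ expected steps (see also Foniok, Fukuda, Gärtner and Lüthi 2009, Section 4). Consequently, **on the twin program (4.1), the simplex method with a uniformly random eligible entering variable takes at least $((n-1)/2)!$ expected pivots from a suitable vertex.** For large $n$ this exceeds the number of bases, which cannot happen on a non-degenerate linear program.

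Now take $n=3$. Add $\theta$ to each $u_j$, and add $\theta,2\theta,4\theta$ to $v_1,v_2,v_3$. The chart shows the run of both algorithms. A pair $(\alpha,\beta)$ means that $\alpha$ leaves and $\beta$ enters.

| $S$ | Dual basic variables | $\theta$ falls to | Lemke's pivots |
|---|---|---|---|
| $\emptyset$ | $v_1=\theta-1,\ v_2=2\theta-1,\ v_3=4\theta-1$ | $1$ | $(v_1,\theta),\ (u_1,x_1)$ |
| $\{1\}$ | $y_1=1-\theta,\ v_2=2\theta-1,\ v_3=1+2\theta$ | $1/2$ | $(v_2,y_1),\ (u_2,x_2)$ |
| $\{1,2\}$ | $y_1=3\theta-1,\ y_2=1-2\theta,\ v_3=10\theta-3$ | $1/3$ | $(y_1,y_2),\ (x_1,u_1)$ |
| $\{2\}$ | $v_1=1-3\theta,\ y_2=1-2\theta,\ v_3=4\theta-1$ | $1/4$ | $(v_3,v_1),\ (u_3,x_3)$ |
| $\{2,3\}$ | $v_1=13\theta-3,\ y_2=6\theta-1,\ y_3=1-4\theta$ | $3/13$ | $(v_1,y_3),\ (u_1,x_1)$ |
| $\{1,2,3\}$ | $9y=(3-13\theta,\ 3+2\theta,\ 3-10\theta)$ | $0$ | $(\theta,y_1)$ |

Five self-dual iterations, or eleven Lemke pivots, reach the solution $x_j=\frac23$, $y_j=\frac13$.

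In contrast, set $\theta=0$ in the chart and use the cyclic symmetry of (4.1). The simplex method may follow

$$\{1\}\to\{1,2\}\to\{2\}\to\{2,3\}\to\{3\}\to\{1,3\}\to\{1\},$$

and none of these pivots is degenerate. Such cycling is known for abstract oriented matroid programs (Fukuda 1982). Here it comes from two real $3\times3$ matrices.

### Discounted games

Consider a directed graph on $k$ vertices in which every vertex has an outgoing arc. Each arc $a$ has a reward $r_a$, and there is a common discount factor $\gamma\in(0,1)$. Put $\epsilon_i=1$ at the vertices of the maximizing player and $\epsilon_i=-1$ at the others. By Shapley (1953), the value of the game is the unique vector $\nu$ for which the slacks

$$s_a=\epsilon_i(\nu_i-\gamma\nu_j-r_a),\qquad a=(i,j), \tag{4.2}$$

are nonnegative and vanish on at least one arc out of every vertex.

These games are known to reduce to complementarity problems with positive principal minors (Jurdziński and Savani 2008). Kozachinskiy (2020) works with the polyhedron $s\ge0$, and Lu, Xiao and Fang (2026) give a polynomial algorithm. We claim no new running time, but we show that **each such game is a twin program whose two matrices differ only in the discount factor.**

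Let $L(\gamma)$ be the coefficient matrix of $\nu$ in (4.2). A set of $k$ arcs gives a singular submatrix exactly when the equations $\nu_i=\gamma\nu_j$ on those arcs have a nonzero solution. Taking logarithms, this happens exactly when some connected component of the spanning subgraph they form admits numbers $h_i$ with $h_i=h_j+1$ on all its arcs. This condition does not involve $\gamma$. By continuity, each maximal minor of $L(\gamma)$ has constant sign on $(0,1)$.

Choose a set $\sigma$ consisting of one outgoing arc at each vertex, and let $\bar\sigma$ be the set of remaining arcs. The row submatrix $L_\sigma(\gamma)$ is nonsingular by diagonal dominance. With $x=s_\sigma$ and $u=s_{\bar\sigma}$, eliminating $\nu$ from (4.2) gives

$$u=-b+A(\gamma)x,\qquad A(\gamma)=L_{\bar\sigma}(\gamma)L_\sigma(\gamma)^{-1},$$

for a suitable vector $b$. Up to fixed signs, the minors of $A(\gamma)$ are quotients of maximal minors of $L(\gamma)$. Hence $A=A(\gamma)$ and $B=A(\delta)$ are twins for every $\delta\in(0,1)$.

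Take $\delta=1/(k+2)$ and $c=L_\sigma(\delta)^{-T}\epsilon$. Write $\lambda_\sigma=v$ and $\lambda_{\bar\sigma}=y$. The dual equations $v=c-B^Ty$ become $L(\delta)^T\lambda=\epsilon$, that is,

$$\sum_{a\text{ leaving }i}\lambda_a=1+\delta\epsilon_i\sum_{a=(j,i)}\epsilon_j\lambda_a\qquad\text{for every vertex } i. \tag{4.3}$$

Suppose that $\lambda$ satisfies (4.3) and either is nonnegative or is supported on one outgoing arc per vertex. Taking absolute values and summing gives $\|\lambda\|_1\le k+\delta\|\lambda\|_1$. Hence $\delta\|\lambda\|_1\le k/(k+1)<1$, so every left side in (4.3) is positive.

In a solution of the twin program, every vertex therefore has an outgoing arc with $\lambda_a>0$, and complementarity gives $s_a=0$ on that arc. The corresponding $\nu$ is the value of the game.

Conversely, start from the value and choose one outgoing arc with zero slack at each vertex. Solve (4.3) with $\lambda$ supported on those arcs. The estimate above shows that $\lambda\ge0$, so the twin program has a solution. By Lemma 3.6, the self-dual algorithm finds a solution whenever the right-hand side is non-degenerate.

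We do not know whether all twin programs can be solved in polynomial time.
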